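# Multi-Stage Submodular Maximization: A Proof from a Single Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei, Iyer and Bilmes bound the performance of their multi-stage algorithm MULTGREED by two quantities: the curvature of the objective and the greedy ratio of the run. We give a short, self-contained proof of this guarantee. Earlier proofs of such curvature bounds handle the items shared by the selected and optimal sets through a family of linear programs or a separate induction. We instead rescale the objective and compare with the optimum at one iteration only. There, the shared items are handled by a one-line inequality. We also prove tightness for every curvature, greedy ratio and cardinality, and correct a misplaced curvature factor in the printed statement.

## 1 Introduction

Greedy selection is a standard way to summarize a large data set. At scale it is often run inexactly, and one wants to know how much the inexact choices cost.

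Let $V$ be a finite ground set, let $f:2^V\to\mathbb R$, and write $f(v|S)=f(S\cup\{v\})-f(S)$. We take $f$ to be *normalized* ($f(\emptyset)=0$), *monotone* (all gains are non-negative), *submodular* ($f(v|A)\ge f(v|B)$ for $A\subseteq B$ and $v\notin B$), and not identically zero. For $1\le\ell\le|V|$, let $O$ be an optimal solution of

$$\max_{S\subseteq V,\ |S|\le \ell} f(S). \tag{1}$$

The greedy algorithm approximates Problem (1) within $1-1/e$ (Nemhauser et al., 1978), and within $(1-e^{-\kappa})/\kappa$ when $f$ has total curvature $\kappa$ (Conforti and Cornuéjols, 1984). Theorem 1 of Wei et al. (2014) extends the second bound to selections whose accuracy varies from step to step.

The factor $1-1/e$ follows from a short recurrence. The curvature bound would too, if the best gain at the current set $S$ were always at least $(f(O)-\kappa f(S))/\ell$. This holds when $S$ misses $O$, but can fail otherwise. For an additive function on two items of values $2$ and $1$, with $\ell=2$, it would promise a second gain of $3/2$. The overlap between $S$ and $O$ is thus the main difficulty. Can it be handled without following it through the run?

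**Related Work:** Conforti and Cornuéjols (1984) obtain one inequality per iteration and study a linear program for each pattern of overlap. Wei et al. (2014) follow this method, solving the associated linear systems and comparing the solutions by induction on the number of shared items. Bian et al. (2017) extend the method beyond submodular functions, using a perturbation argument on the optima of the programs.

The closest recent work is that of Neagu et al. (2026) on batch greedy. They treat runs that avoid $O$ by a recursion (their Lemma 1), and the remaining runs by a further induction over the missing optimal items (their Lemma 5).

Other direct arguments prove different statements. The recurrence of Chen and Kuhnle (2026) uses a curvature parameter of at least $1$, and they refer to Conforti and Cornuéjols for smaller values. For linear costs, the recurrence of Srivastava and Teng (2026) gives $1-\kappa^{1/(1-\kappa)}$, which at $\kappa=1/2$ is $0.75$ rather than about $0.787$. Vondrák (2010) obtains $(1-e^{-\kappa})/\kappa$ for a different algorithm, continuous greedy.

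**Our Contributions:** We prove the guarantee with no linear program, no induction on the overlap, and no separate treatment of runs that meet $O$. We scale $f$ so that the gains of the run dominate those of the worst-case example, with equality at some iteration, and examine only that iteration. To our knowledge this argument is new for greedy curvature bounds.

The other ingredients are known. The two-sided estimate of $f(O\cup S)$ is due to Conforti and Cornuéjols (1984), who also proved tightness for exact greedy. Our tight instance is the submodular case of Eq. (3) of Bian et al. (2017), with weights adjusted for inexact steps. Scaling one vector until it touches another is familiar from maximum principles and Perron–Frobenius theory. We prove everything we use, apart from elementary inequalities such as AM–GM.

**Outline:** Section 2 recalls the algorithm. Section 3 states the theorem and explains the idea, and Section 4 compares the argument with earlier ones. The proofs are in the Appendix.

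## 2 Multi-Stage Framework

MULTGREED (Wei et al., 2014) divides the budget $\ell$ among $J$ stages. Stage $j$ extends the current set using a surrogate submodular function $f_j$ in place of the target $f$. Iteration $i$ accepts an item whose surrogate gain is at least a fraction $\beta_i$ of the best one.

We need only two facts about it. First, it outputs a sequence of $\ell$ distinct items $s_1,\dots,s_\ell$. Second, every such sequence is the output of some instance: take $J=1$, all $\beta_i=1$, and the additive surrogate with value $\ell+1-i$ on $s_i$ and $0$ elsewhere. We therefore analyze arbitrary sequences, and write $S_t=\{s_1,\dots,s_t\}$ with $S_0=\emptyset$.

## 3 Analysis

**Greedy ratio:** Let $m_t=\max_{u\in V}f(u|S_t)$ be the best gain after $t$ steps. Wei et al. define the *individual greedy ratios* and their harmonic mean, the *greedy ratio*, by

$$\alpha_i=\frac{m_{i-1}}{f(s_i|S_{i-1})}\ge 1,\qquad \frac1\alpha=\frac1\ell\sum_{i=1}^{\ell}\frac1{\alpha_i}. \tag{2}$$

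We allow $\alpha_i=\infty$, with $1/\infty=0$. If $m_{i-1}=0$, any value $\alpha_i\ge1$ may be assigned.

**Curvature:** The *total curvature* is $\kappa=1-\min_{v:f(v)>0}f(v|V\setminus v)/f(v)\in[0,1]$. For $A\subseteq B$ and $v\notin B$, submodularity gives $f(v|B)\ge f(v|V\setminus v)$ and $f(v)\ge f(v|A)$. Hence

$$f(v|B)\ge(1-\kappa)f(v|A). \tag{3}$$

**Theorem 1.** *If $f$ has total curvature $\kappa$, every run of* MULTGREED *with greedy ratio $\alpha$ satisfies*

$$
\begin{aligned}
\frac{f(S_\ell)}{f(O)}
&\ge\frac1\kappa\Big(1-\prod_{i=1}^{\ell}\Big(1-\frac{\kappa}{\alpha_i\ell}\Big)\Big)
\ge\frac1\kappa\Big(1-\Big(1-\frac{\kappa}{\alpha\ell}\Big)^{\ell}\Big)\\
&\ge\frac1\kappa\big(1-e^{-\kappa/\alpha}\big)\ge 1-e^{-1/\alpha}.
\end{aligned}\tag{4}
$$

*At $\kappa=0$, the first three bounds mean their limit $1/\alpha$. Conversely, for every $\ell\ge1$, $\alpha\in[1,\infty)$ and $\kappa\in[0,1]$, there are a function $f$ of total curvature exactly $\kappa$ and an instance of* MULTGREED *with greedy ratio exactly $\alpha$ for which the first two inequalities are equalities.*

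**The printed statement:** In both directions of their theorem, Wei et al. print the finite-$\ell$ factor as $\frac1\kappa\big(1-(1-\frac1{\alpha\ell})^{\ell\kappa}\big)$, with $\kappa$ in the exponent. That version is false. At $\ell=\alpha=1$ and $\kappa=1/2$ the factor equals $2$, which can be neither guaranteed nor attained. More generally, $(1-z)^\kappa<1-\kappa z$ for $0<z\le1$ and $0<\kappa<1$. So for all such $\kappa$, our tight instance violates the printed bound at every $\ell$ and every finite $\alpha$.

The derivation in their appendix arrives at the product form in (4), so we regard this as a misprint. The printed and corrected factors agree at $\kappa=1$, the only case for which they give a tight example. The two exponential bounds are exactly as they state them. By the converse, the corrected factor cannot be improved.

**Idea of the proof:** In the worst-case example the optimum is $1$, and the run has explicit gains $w_1,\dots,w_\ell$ with sum $W_\ell\le1$. Given any other run, scale $f$ so that its gains are at least the $w_i$, with equality somewhere. Its value is then $W_\ell+E$ for a surplus $E\ge0$. The iteration with equality certifies that $f(O)\le1+E$. Adding the same surplus to the numerator and denominator of $W_\ell/1$ cannot lower the ratio.

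**Generalization to non-submodular functions:** The same proof covers the setting of Bian et al. (2017), whose guarantee is the case $\alpha=1$ of the following.

**Theorem 2.** *Let $f$ be normalized, monotone and not identically zero. Suppose it satisfies (3) for some $\kappa\in[0,1]$, and that for some $\gamma\in(0,1]$,*

$$\gamma\,\big(f(A\cup B)-f(A)\big)\le\sum_{v\in B\setminus A}f(v|A)\qquad\text{for all }A,B\subseteq V.$$

*Then (4) holds with $\alpha_i/\gamma$ and $\alpha/\gamma$ in place of $\alpha_i$ and $\alpha$.*

## 4 Discussion

A selected item that lies in $O$ affects the usual estimate in two ways. It loses its curvature credit, which is $1-\kappa$ times its gain. It also leaves one fewer optimal item to pay for, which saves the current best gain. The loss can exceed the saving, and earlier proofs account for the difference over the rest of the run. We claim only the smaller credit $(1-\kappa)w_i$, which never exceeds the saving at the chosen iteration. The rest of the item's gain goes into the surplus $E$, where it does no harm. This replaces the linear programs and the induction over overlaps.

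## Appendix

### Proof of Theorem 1

*Proof.* Define

$$q_t=\prod_{i\le t}\Big(1-\frac{\kappa}{\alpha_i\ell}\Big),\qquad w_i=\frac{q_{i-1}}{\alpha_i\ell},\qquad W_t=\sum_{i\le t}w_i .$$

The $q_t$ are non-increasing from $q_0=1$, and positive for $t<\ell$. Since $q_{i-1}-q_i=\kappa w_i$, we have

$$0\le w_i\le\frac1\ell,\qquad W_t\le1,\qquad q_t=1-\kappa W_t\ge1-\kappa. \tag{5}$$

In particular, the first bound in (4) equals $W_\ell$. This includes $\kappa=0$, where $W_\ell=1/\alpha$.

**The guarantee.** If $m_t=0$ for some $t<\ell$, then $f(S_t)=f(V)$ by submodularity and the run is optimal. Otherwise, multiply $f$ by a positive constant so that

$$\min_{0\le t<\ell}\ \frac{\ell\, m_t}{q_t}=1 .$$

This leaves $\kappa$, the $\alpha_i$ and $f(S_\ell)/f(O)$ unchanged. Fix a $t$ attaining the minimum. Then

$$m_t=\frac{q_t}{\ell},\qquad f(s_i|S_{i-1})=\frac{m_{i-1}}{\alpha_i}\ge w_i\quad\text{for all } i\le\ell . \tag{6}$$

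Hence the surplus $E=f(S_\ell)-W_\ell$ satisfies $E\ge f(S_t)-W_t\ge0$.

Add the items of $S_t\setminus O$ to $O$ in order. By (3) and (6), each such $s_i$ gains at least $(1-\kappa)w_i$. Alternatively, add the items of $O\setminus S_t$ to $S_t$. By submodularity, each gains at most $m_t=q_t/\ell$. Thus

$$f(O)+(1-\kappa)\sum_{i\le t,\ s_i\notin O}w_i\ \le\ f(O\cup S_t)\ \le\ f(S_t)+|O\setminus S_t|\,\frac{q_t}{\ell}. \tag{7}$$

By (5), $(1-\kappa)w_i\le q_t/\ell$. Adding this inequality to (7) for each $s_i\in S_t\cap O$, and using $|O|\le\ell$, gives

$$f(O)+(1-\kappa)W_t\ \le\ f(S_t)+q_t\ =\ f(S_t)+1-\kappa W_t .$$

So $f(O)\le1+f(S_t)-W_t\le1+E$. As $W_\ell\le1$,

$$\frac{f(S_\ell)}{f(O)}\ \ge\ \frac{W_\ell+E}{1+E}\ \ge\ W_\ell .$$

This is the first inequality of (4). The other three follow, in order, from AM–GM with (2), from $1-z\le e^{-z}$, and from the concavity of $\kappa\mapsto1-e^{-\kappa/\alpha}$, which vanishes at $0$.

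**Tightness.** Given $\ell$, $\alpha$ and $\kappa$, define $q_t,w_i,W_t$ as above with every $\alpha_i=\alpha$. Let $V$ consist of items $s_1,\dots,s_\ell$ and a set $O$ of $\ell$ further items. For $X\subseteq V$, put

$$x(X)=\sum_{s_i\in X}w_i,\qquad y(X)=\frac{|X\cap O|}{\ell},\qquad f=x+y-\kappa xy .$$

Both $x$ and $y$ take values in $[0,1]$. The gains of items outside $X$ are

$$f(s_i|X)=w_i\big(1-\kappa y(X)\big),\qquad f(o|X)=\frac{1-\kappa x(X)}{\ell}\quad(o\in O).$$

They are non-negative and non-increasing in $X$, so $f$ is monotone and submodular. Each is at least $1-\kappa$ times its value at $\emptyset$, with equality for $s_1$ at $X=V\setminus s_1$. So the total curvature is exactly $\kappa$.

By Section 2, some instance of MULTGREED selects $s_1,\dots,s_\ell$. At $S_{i-1}$, every $o\in O$ gains $q_{i-1}/\ell$, and every $s_j$ with $j\ge i$ gains $w_j\le q_{i-1}/\ell$. The selected item gains $q_{i-1}/(\alpha\ell)$, so every individual greedy ratio is $\alpha$.

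Every singleton has value at most $1/\ell$, so $f(O)=1$ is optimal. The run has value $f(S_\ell)=W_\ell$, which equals both of the first two bounds in (4). □

### Proof of Theorem 2

*Proof.* Repeat the proof of the guarantee with $m_t/\gamma$ and $\alpha_i/\gamma$ in place of $m_t$ and $\alpha_i$. The identity $f(s_i|S_{i-1})=m_{i-1}/\alpha_i$ is preserved. Apart from (3), submodularity served only to give $f(O\cup S_t)\le f(S_t)+|O\setminus S_t|\,m_t$, which also settles the case $m_t=0$. With $m_t/\gamma$ in place of $m_t$, this inequality follows from the hypothesis on $\gamma$. □
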